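# Multicoloured Hardcore Model: Short Queues Without Fast Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multicoloured hardcore dynamics, the vertices of a graph repeatedly propose one of $K$ colours at random, and a proposal succeeds if no neighbour holds that colour. A vertex serves its queue only while it is coloured. The known bound on these queues relies on fast mixing. For constant proposal probabilities, it needs a number of colours linear in the degree. We ask how many colours are really needed to keep the *equilibrium* queues short on *every* graph.

We first show that the colour classes satisfy a Brascamp–Lieb inequality with exponent $1-O(1/\log K)$, however slowly the dynamics mix. As a result, a queue with spare capacity $\delta$ is within $O(1/(\delta\sqrt K))$ in total variation of the queue at an isolated vertex with the same service rate.

We then find two sharp thresholds. Take unit update rates, a common proposal probability $p$ and arrival rate $\nu$, and consider the vertices with service rate at least $s$, where $0<\nu<s<p\le1$ are fixed. Let $J$ be the relative entropy of $\mathrm{Bern}(\nu/p)$ with respect to $\mathrm{Bern}(s/p)$. In the worst case over $n$-vertex graphs, the longest of these queues drops from stretched-exponential to logarithmic at $K\sim J^{-1}\log n$. Their largest mean drops from stretched-exponential to bounded at $K\sim\sqrt{pn/(2J)}$, although mixing can still take time $e^{\Omega(\sqrt n)}$.

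*Keywords:* hardcore model, queueing theory, multi-channel random access, Brascamp–Lieb inequality, metastability

*MSC 2020 subject classifications:* 60E15; 60J27; 60K25, 60K35; 68M20

## 1 Introduction and Main Results

Olesker-Taylor [OT24] studied the following decentralised way of sharing $K$ channels, or *colours*, among the vertices of an interference graph. From time to time, a vertex gives up its colour and may request a new one, chosen blindly. The request is granted if no neighbour is using that colour. Customers queue at the vertices and are served only at coloured vertices.

The queues are controlled in [OT24] through the mixing time. With equal update rates and a common proposal probability $p$, the argument needs $K>p\Delta$, where $\Delta$ is the maximum degree. It bounds the mean queue length by order $n\log n$, where $n$ is the number of vertices. It is suggested there that fast mixing persists down to $K\approx p\Delta/e$. This is still linear in $n$ on dense graphs.

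A queue, however, is indifferent to *which* colour its vertex holds. Individual colours may be blocked for a very long time without harm, provided that enough of the others are free. This raises the question that we answer here.

> *How many colours are needed for the equilibrium queues to be short on every graph, regardless of how slowly the dynamics mix?*

The answer depends on what "short" means. For fixed parameters, and queues whose spare capacity is bounded below, there are three scales.

- A given queue behaves like an isolated one as soon as $K\to\infty$.
- The longest queue has a sharp threshold at $K$ of order $\log n$.
- The mean queue length has a sharp threshold at $K$ of order $\sqrt n$.

### A Glauber Dynamics

Throughout, $G=(V,E)$ is a graph on $n$ vertices and $K\ge2$. The two definitions below are those of [OT24].

**Definition A (Multicoloured Hardcore Dynamics).** Let $\Omega$ consist of those $\omega\in\{0,1,\dots,K\}^V$ in which no two neighbours share a non-zero value. A vertex $v$ is *active* if $\omega_v\neq0$. A colour $k\in\{1,\dots,K\}$ is *available* at $v$ if no neighbour of $v$ has it.

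Given $\lambda\in(0,\infty)^V$ and $p\in(0,1]^V$, the chain $X=(X^t)$ updates each vertex $v$ at rate $\lambda_v$, as follows.

- With probability $p_v$, a uniformly random colour is proposed.
- If a colour is proposed and is available, then $v$ takes it. In every other case, $v$ is set to $0$.

Write $\pi$ for the invariant distribution and $s_v:=\pi(\omega_v\ne0)$ for the *equilibrium service rate*.

The chain is not reversible in general, and we have no formula for $\pi$. We study it through its *colour classes* $I_k(\omega):=\{v\mid\omega_v=k\}$. Set
$$q_v:=p_v/K,\qquad z_v:=q_v/(1-q_v)\qquad\text{and}\qquad \kappa:=1-\frac{1-1/K}{\log K}.$$
The constant $\kappa$ exceeds $\frac14$ and increases to $1$ as $K\to\infty$. Let $\mu$ be the ordinary hardcore measure on the independent sets of $G$:
$$\mu(I):=z^I/Z\quad\text{where}\quad z^I:=\textstyle\prod_{u\in I}z_u .$$

**Theorem A (Nearly Independent Colours).** *For every graph, every $K\ge2$ and all $\lambda$ and $p$, each colour class has law $\mu$ under $\pi$. Moreover, for all non-negative functions $f_1,\dots,f_K$ on the independent sets,*
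$$\mathbb E_\pi\Big[\prod_{k=1}^K f_k(I_k)^\kappa\Big]\le\prod_{k=1}^K\mu(f_k)^\kappa .$$

**Remark A (The Exponent).** Independent colour classes would allow the exponent $1$. The loss in Theorem A is asymptotically optimal. Indeed, take a single vertex with $p_v=1$, and let $f_1=\mathbf 1\{I\ne\emptyset\}$ and $f_k=\mathbf 1\{I=\emptyset\}$ for $k\ge2$. This forces any valid exponent to be at most $1-(1+o(1))/\log K$.

### B Queueing Network

**Definition B (Queueing Network).** Customers arrive at $v$ as a Poisson process of rate $\nu_v>0$. While $v$ is active and its queue is non-empty, they depart at rate $1$. The queues do not influence $X$. If $\nu_v<s_v$, then $Q_v$ denotes the equilibrium queue length at $v$.

We compare $Q_v$ with the equilibrium queue $Q_v^\star$ at an *isolated* vertex with update rate $\lambda_v$, arrival rate $\nu_v$ and proposal probability $s_v$. This is an M/M/1 queue with an on–off server, and
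$$\mathbb E[Q_v^\star]=\frac{\nu_v}{s_v-\nu_v}\Big(1+\frac{1-s_v}{\lambda_v}\Big).\tag{1}$$
Write $\mathrm{kl}(a,\theta):=a\log\frac a\theta+(1-a)\log\frac{1-a}{1-\theta}$, with $\mathrm{kl}(a,1):=\infty$ for $a<1$.

**Theorem B (Short Queues on Every Graph).** *Take any graph, any $K\ge2$ and any $\lambda$ and $p$. Suppose that $\delta:=s_v-\nu_v>0$, and let $\sigma:=\nu_v(1+1/\lambda_v)$. Then*
$$\big\|\mathbb P[Q_v\in\cdot\,]-\mathbb P[Q_v^\star\in\cdot\,]\big\|_{\mathsf{TV}}\le\frac1\delta\sqrt{\frac{s_v(p_v-s_v)}{K}} .$$
*Moreover, for every $\varepsilon\in(0,\delta)$ and every integer $x\ge1$,*
$$\mathbb P[Q_v\ge x]\le\max\Big\{\frac{2\delta}{\varepsilon}\Big(1+\frac{\varepsilon}{2\sigma}\Big)^{-x},\ \exp\Big(-\kappa K\,\mathrm{kl}\Big(\frac{\nu_v+\varepsilon}{p_v},\frac{s_v}{p_v}\Big)\Big)\Big\}.$$

The graph, and the parameters of all other vertices, enter these bounds only through $s_v$.

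### C Sharp Thresholds

The second term in the tail bound does not decay with $x$. It accounts for rare periods in which too few colours are available. We now determine when these periods matter.

Fix $0<\nu<s<p\le1$. Take $\lambda_u=1$, $p_u=p$ and $\nu_u=\nu$ for all $u\in V$. Set
$$V_s(G):=\{v\in V\mid s_v\ge s\}\qquad\text{and}\qquad J:=\mathrm{kl}(\nu/p,s/p).$$
Some restriction of this kind on the vertices is necessary, since a queue with $s_v<\nu$ is unstable.

**Theorem C.1 (Mean Queue Length).** *In this setting, let $n\to\infty$ with $K/\sqrt n\to c\in(0,\infty)$, and let $c_\star:=\sqrt{p/(2J)}$. The maxima below are over all $n$-vertex graphs $G$ and all $v\in V_s(G)$.*

- *If $c>c_\star$, then*
$$\max_{G,v}\Big|\mathbb E[Q_v]-\frac{\nu(2-s_v)}{s_v-\nu}\Big|\to0.$$
- *If $c<c_\star$, then*
$$\max_{G,v}\mathbb E[Q_v]=\exp\Big(\Big(\frac p{2c}-cJ+o(1)\Big)\sqrt n\Big).$$

**Theorem C.2 (Longest Queue).** *In the same setting, let $n\to\infty$ with $K/\log n\to c\in(0,\infty)$.*

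- *If $c>1/J$, then there is a constant $C$ such that $\mathbb P[\max_{v\in V_s(G)}Q_v\ge C\log n]\to0$, uniformly over $n$-vertex graphs $G$.*
- *If $c<1/J$ and $0<a<1-cJ$, then there are $n$-vertex graphs $G$ for which $\mathbb P[\max_{v\in V_s(G)}Q_v\ge e^{n^a}]\to1$.*

**Remark C (Origin of the Thresholds).** To leading exponential order, a vertex is short of colours for at most a proportion $e^{-JK}$ of the time. On the worst graph, a shortage lasts for time $e^{pn/(2K)}$. Theorem C.2 balances $e^{-JK}$ against the number of vertices, and Theorem C.1 balances it against this duration.

Slow mixing persists on both sides of $c_\star$. For *every* $c$ in Theorem C.1, there is a complete bipartite graph with $V_s(G)\neq\emptyset$ on which the total-variation distance to equilibrium is still at least $s/p-o(1)$ at time $e^{(p/(2c)-o(1))\sqrt n}$. See Lemma 3.8(i).

## 2 Motivation and Related Work

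### – Queues and Mixing

For single-channel random access, Jiang et al [JLNRW12] derived polynomial queue-length bounds from fast mixing, and [OT24] adapts their approach to many colours. Subramanian and Alanyali [SA11] bound delays on bounded-degree graphs at low load by coupling.

In the other direction, Bouman, Borst and van Leeuwaarden [BBL13] show that bottlenecks in the state space produce long queues, with complete partite graphs as the main example. Our lower bounds use the same mechanism. The additional work lies in finding the probability that many dependent colours are trapped at once.

### – Many Channels

The idea that extra channels relieve starvation is not new. Lam, Chau, Chen and Liew [LCCL12] study it through mixing times. Zocca [Zoc18] studies it through hitting times, on a fixed graph as the activation rate diverges. He observes that the mixing time can be a pessimistic measure of starvation. Huang and Lin [HL13] and Kwak, Lee and Eun [KLE14] design protocols which reduce delay by maintaining many schedules in parallel. The picture of a queue driven by many slow on–off sources goes back to Anick, Mitra and Sondhi [AMS82].

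We analyse the protocol of [OT24] unchanged. Its colours share clocks and exclude one another at each vertex. It also lacks the reversibility of the model in [Zoc18]. For example, on a three-vertex path with a common $p<1$, detailed balance would give $(1,2,1)$ different weights according to whether the middle vertex is coloured first or last. We know of no earlier sharp threshold for worst-case queue lengths in terms of the number of channels.

### – Techniques

The duality between Brascamp–Lieb inequalities and subadditivity of entropy is due to Carlen, Lieb and Loss and to Carlen and Cordero-Erausquin; see [CC09]. The closest analogue of Theorem A concerns a uniform permutation of $K$ points. There, exponent $\frac12$ was obtained in [CLL06], and Bristiel and Caputo [BC21] found the sharp exponent $\log K!/(K\log K)$.

Our queueing identities come from setting stationary drifts to zero, as in [ES12]. Lemma 3.6 uses canonical paths in the style of Jerrum and Sinclair [JS89]; see [DGM21] for their use with independent sets.

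### – Notation

- The *mark* of an update is the proposed colour, or $0$ if nothing is proposed. At $u$, each non-zero mark has probability $q_u\le\frac12$.
- The *schedule* is the sequence of updated vertices. Given the schedule, the marks are independent.
- For a fixed vertex $v$, set $\chi:=\mathbf 1\{X_v\ne0\}$ and $b:=q_v\cdot\#\{\text{colours available at }v\}$. Thus, $b$ is the probability that an update would leave $v$ active.
- Relative entropy is $D(\cdot\|\cdot)$, and $\nabla h(j):=h(j+1)-h(j)$.

## 3 Proofs of Main Theorems

### A Colour Classes

The invariant distribution is unique, and $X$ converges to it from every start. Indeed, updating all vertices in a fixed order with mark $1$, and then again with mark $2$, sends every configuration to the same place.

**Lemma 3.1 (One Colour).** *Given the schedule, $I_k$ evolves by heat-bath updates for $\mu$, driven only by the indicators that the marks equal $k$. From any start, its conditional law at time $t$ given the schedule converges almost surely to $\mu$.*

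**Proof.** After an update at $u$, we have $u\in I_k$ exactly when the mark is $k$ and no neighbour of $u$ lies in $I_k$. Since $q_u=z_u/(1+z_u)$, this is the heat-bath update, and it preserves $\mu$.

Run a second copy from $\mu$, with the same schedule and marks. Cut the schedule into consecutive segments, each containing every vertex. With probability at least $2^{-n}$, independently over segments, the last mark at every vertex in a segment differs from $k$. Both copies are then empty, and they agree afterwards. The number of completed segments tends to infinity almost surely. ∎

We call the Markov chain $(I_k(X^t))_{t\ge0}$ the *single-colour chain*. The dependence between colours is controlled one mark at a time.

**Lemma 3.2 (One Mark).** *Let $0<q\le1/K$, and let $P$ be the law on $\{0,\dots,K\}$ with $P(k)=q$ for $k\ge1$. Then every law $R$ on this set satisfies*
$$\kappa\sum_{k=1}^K\mathrm{kl}(R(k),q)\le D(R\|P).$$

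**Proof.** The relative entropy is the sum over $k\ge0$ of the non-negative terms $R(k)\log\frac{R(k)}{P(k)}-R(k)+P(k)$. So it suffices to show that
$$g(a):=a\log(a/q)-a+q-\kappa\,\mathrm{kl}(a,q)\ge0\quad\text{for all}\quad a\in[0,1].$$
Let $\Lambda(q):=(1-q)/\log(1/q)=\int_0^1q^t\,dt$. Then $1-\kappa=\Lambda(1/K)\ge\Lambda(q)\ge q$. Also,
$$g(q)=g'(q)=0,\qquad g''(a)=\frac{1-\kappa-a}{a(1-a)}\qquad\text{and}\qquad g(1)=\big(1-\kappa-\Lambda(q)\big)\log(1/q)\ge0 .$$
Hence, $g\ge0$ on $[0,1-\kappa]$ by convexity, and then on $[1-\kappa,1]$ by concavity. ∎

**Proof of Theorem A.** The first claim follows from Lemma 3.1. For the second, we may assume that each $f_k$ is positive.

Start with all vertices inactive, and fix a schedule $w=(w_1,\dots,w_r)$. Let $P$ be the law of the marks $(M_1,\dots,M_r)$, and let $\xi^k:=(\mathbf 1\{M_i=k\})_{i\le r}$. For a law $R\ll P$, write $R_k$ and $P_k$ for the laws of $\xi^k$ under $R$ and $P$. The chain rule, Lemma 3.2 and convexity of $\mathrm{kl}(\cdot,q)$ give
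$$\begin{aligned}D(R\|P)&\ge\kappa\sum_k\sum_i\mathbb E_R\big[\mathrm{kl}\big(R(M_i=k\mid M_{<i}),q_{w_i}\big)\big]\\&\ge\kappa\sum_k\sum_i\mathbb E_R\big[\mathrm{kl}\big(R(M_i=k\mid \xi^k_{<i}),q_{w_i}\big)\big]=\kappa\sum_kD(R_k\|P_k).\end{aligned}$$

By Lemma 3.1, the final value $F_k$ of $f_k(I_k)$ is a function of $\xi^k$. Choose $R$ with density proportional to $\prod_kF_k^\kappa$ with respect to $P$. Then
$$\begin{aligned}\log\mathbb E_P\Big[\prod_kF_k^\kappa\Big]&=\kappa\sum_k\mathbb E_R[\log F_k]-D(R\|P)\\&\le\kappa\sum_k\big(\mathbb E_{R_k}[\log F_k]-D(R_k\|P_k)\big)\le\kappa\sum_k\log\mathbb E_P[F_k],\end{aligned}$$
where the last step is the Gibbs variational principle.

Exponentiate, and average over the random schedule on $[0,t]$. As $t\to\infty$, the left-hand side tends to $\mathbb E_\pi[\prod_kf_k(I_k)^\kappa]$. The right-hand side tends to $\prod_k\mu(f_k)^\kappa$, by Lemma 3.1 and bounded convergence. ∎

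**Corollary 3.3 (Available Colours).** *If $X\sim\pi$, then*
$$\mathbb E[b]=s_v\qquad\text{and}\qquad\mathrm{Var}[b]\le s_v(p_v-s_v)/(\kappa K).$$
*Let $H\in(0,1]$ be a random variable on the same probability space, with $\mathbb E[bH]\le a\,\mathbb E[H]$ for some $a\in(0,s_v)$. Then*
$$\mathbb E[H]\le\exp\big(-\kappa K\,\mathrm{kl}(a/p_v,s_v/p_v)\big).$$

**Proof.** Let $\theta$ be the $\mu$-probability that no neighbour of $v$ is occupied. Then $s_v=K\mu(v\in I)=Kq_v\theta=\mathbb E[b]$, so $\theta=s_v/p_v$. By Theorem A, the number $b/q_v$ of available colours satisfies
$$\mathbb E\big[e^{\kappa tb/q_v}\big]\le(1-\theta+\theta e^t)^{\kappa K}\quad\text{for all}\quad t\in\mathbb R .$$
The logarithms of the two sides agree to first order at $t=0$. Comparing second derivatives gives the variance bound.

For $t\le0$, Jensen's inequality under the law weighted by $H$ gives
$$\mathbb E\big[e^{\kappa tb/q_v}\big]\ge\mathbb E\big[He^{\kappa tb/q_v}\big]\ge\mathbb E[H]\,e^{\kappa Kta/p_v}.$$
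Combine the two displays and optimise over $t\le0$. ∎

### B Queues

Fix $v$ with $\nu_v<s_v$. We drop the subscript $v$ until the end of this subsection.

Attach a rate-$1$ service clock to $v$. Let $A$ count arrivals, and let $S$ count the rings of this clock at which $v$ is active. With $X$ stationary, Loynes' construction [Loy62] gives the equilibrium queue as
$$Q=\sup_{t\ge0}\big(A[-t,0]-S[-t,0]\big).$$
This is finite by the ergodic theorem. The construction defines all the stable queues jointly.

**Lemma 3.4 (Balance Equations).** *In equilibrium, every bounded function $h$ satisfies*
$$\mathbb E[\chi h(Q)]=\nu\,\mathbb E[h(Q+1)]+\delta h(0),\tag{2}$$
$$\lambda\,\mathbb E[(b-\chi)h(Q)]=\nu\,\mathbb E[(1-\chi)\nabla h(Q)].\tag{3}$$
*Consequently,*
$$\mathbb E[(b-\nu)h(Q)]=\delta h(0)+\nu\,\mathbb E\big[\big(1+(1-\chi)/\lambda\big)\nabla h(Q)\big].\tag{4}$$

**Proof.** Balancing the flow between levels $j$ and $j+1$ gives
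$$\nu\,\mathbb P[Q=j]=\mathbb P[\chi=1,Q=j+1]\quad\text{for all}\quad j\ge0.$$
Summing over $j$ shows that $\mathbb P[\chi=1,Q=0]=s-\nu=\delta$. This proves (2).

The generator of $(X,Q)$ maps $\chi h(Q)$ to
$$\lambda(b-\chi)h(Q)+\nu\chi\nabla h(Q)-\chi\mathbf 1\{Q\ge1\}\nabla h(Q-1),$$
which therefore has mean zero. By the flow balance, $\mathbb E[\chi\mathbf 1\{Q\ge1\}\nabla h(Q-1)]=\nu\,\mathbb E[\nabla h(Q)]$. This proves (3). Dividing (3) by $\lambda$ and adding (2) gives (4). ∎

At an isolated vertex, $b\equiv s$. Taking $h(j)=j\wedge x$ in (4) and letting $x\to\infty$ then gives (1).

**Proof of Theorem B.** We start with total variation. For $\zeta\in[0,1]$, let
$$\Gamma(\zeta):=\mathbb E[\zeta^Q]\qquad\text{and}\qquad r(\zeta):=\mathbb E[(s-b)\zeta^Q].$$
Take $h(j)=\zeta^j$ in (2) and (3), and eliminate $\mathbb E[\chi\zeta^Q]$. This gives
$$\Pi(\zeta)\Gamma(\zeta)=\delta\big(\lambda+\nu(1-\zeta)\big)+\lambda r(\zeta)\quad\text{where}\quad\Pi(\zeta):=\lambda(s-\nu\zeta)+\nu(1-\zeta)(1-\nu\zeta).$$
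The generating function $\Gamma^\star$ of $Q^\star$ satisfies the same equation with $r=0$. Hence, $\Gamma-\Gamma^\star=\lambda r/\Pi$.

The quadratic $\Pi$ is convex, with $\Pi(1)=\lambda\delta>0$ and $\Pi(1/\nu)=\lambda(s-1)\le0$. So both its roots are real and larger than $1$. Therefore, the Taylor coefficients of $\lambda/\Pi$ are positive and sum to $1/\delta$. The absolute values of the coefficients of $r$ sum to at most $\mathbb E|b-s|$. Thus,
$$\sum_{j\ge0}\big|\mathbb P[Q=j]-\mathbb P[Q^\star=j]\big|\le\frac{\mathbb E|b-s|}{\delta}\le\frac1\delta\sqrt{\frac{s(p-s)}{\kappa K}},$$
by Corollary 3.3. Halving this and using $\kappa>\frac14$ proves the first claim.

For the tail, let $\eta>0$ and
$$h(j):=(1+\eta)^{(j\wedge x)-x}.\tag{5}$$
Then $\mathbf 1\{j\ge x\}\le h(j)\le1$ and $0\le\nabla h\le\eta h$. So (4) gives
$$\mathbb E[(b-\nu)h(Q)]\le\delta(1+\eta)^{-x}+\sigma\eta\,\mathbb E[h(Q)].\tag{6}$$
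Take $\eta=\varepsilon/(2\sigma)$. If $\mathbb E[h(Q)]\le(2\delta/\varepsilon)(1+\eta)^{-x}$, then we are done. Otherwise, (6) yields $\mathbb E[bh(Q)]\le(\nu+\varepsilon)\mathbb E[h(Q)]$, and we apply Corollary 3.3 with $H=h(Q)$. ∎

To bound the mean, we also need an estimate which decays for very large $x$. Let $\tau(\varepsilon)$ be the first time at which the single-colour chain is within $\varepsilon$ of $\mu$ in total variation, from every start.

**Lemma 3.5 (Far Tail).** *Let $\tau:=\tau(\delta/4)$ and $\eta:=\delta/(10\tau+4\sigma)$. Then $\mathbb P[Q\ge x]\le4(1+\eta)^{-x}$ for all integers $x\ge1$.*

**Proof.** Take $h$ as in (5), and run the stationary process for time $\tau$. Since $b$ is $p/K$ times a sum of $K$ single-colour indicators,
$$\mathbb E[s-b(X^\tau)\mid X^0,Q^0]\le\delta/4.$$
Let $R$ count the arrivals and all rings of the service clock in $[0,\tau]$. It is Poisson with mean at most $2\tau$, independent of $Q^0$, and
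$$|h(Q^\tau)-h(Q^0)|\le h(Q^0)\big((1+\eta)^R-1\big).$$
Using $|s-b|\le1$ and $2\eta\tau\le\delta/5$, we obtain
$$\mathbb E[(s-b(X^\tau))h(Q^\tau)]\le\big(\tfrac14\delta+e^{2\eta\tau}-1\big)\mathbb E[h(Q)]\le\tfrac12\delta\,\mathbb E[h(Q)].$$
Add (6) and use $\sigma\eta\le\delta/4$. The result is $\delta\,\mathbb E[h(Q)]\le\delta(1+\eta)^{-x}+\frac34\delta\,\mathbb E[h(Q)]$, which rearranges to the claim. ∎

### C Thresholds

#### Upper bounds

Routing the single-colour chain through the empty set bounds its relaxation time by roughly $e^{pn/K}$. The sharp threshold needs half of this exponent. We obtain it from two families of paths, one efficient when $Z$ is small and the other when $Z$ is large.

**Lemma 3.6 (Slowest Possible Mixing).** *Let $\lambda_{\min}:=\min_u\lambda_u$. For every graph and every $\varepsilon\in(0,1)$,*
$$\tau(\varepsilon)\le\frac{3n\big(n+\log(1/\varepsilon)\big)}{\lambda_{\min}}\exp\Big(\frac{\sum_up_u}{2(K-1)}\Big).$$

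**Proof.** Let $W:=\prod_u(1+z_u)$. Then $Z\le W\le2^n$ and $\log W\le\sum_up_u/(K-1)$. Set
$$\mathcal D(f):=\sum_U\mu(U)\sum_{u\in U}\big(f(U)-f(U\setminus u)\big)^2.$$
An occupied vertex $u$ is vacated at rate $\lambda_u(1-q_u)$. So the Dirichlet form is at least $\frac12\lambda_{\min}\mathcal D(f)$.

First, join each independent set $I$ to $\emptyset$ by deleting its vertices in a fixed order. The step $\{U,U\setminus u\}$ is used only if $I\supseteq U$, and $\sum_{I\supseteq U}\mu(I)\le Z\mu(U)$. By Cauchy–Schwarz,
$$\mathrm{Var}_\mu[f]\le\mu\big((f-f(\emptyset))^2\big)\le nZ\,\mathcal D(f).$$

Second, join $I$ to $I'$ by treating the components of $G[I\triangle I']$ in a fixed order. In each component, delete the vertices of $I$ and then insert those of $I'$. Every intermediate set is independent, and there are at most $n$ steps.

Suppose that this path uses the step $\{U,U\setminus u\}$, and let $C:=I\triangle I'\triangle U$. Since $I\cap I'\subseteq U\subseteq I\cup I'$, we have $z^Iz^{I'}=z^Uz^C$. The triple $(U,u,C)$ determines $I\cap I'=U\cap C$ and $I\triangle I'=U\triangle C$. It also determines $I$ and $I'$ on every component except the one containing $u$. That component is connected and bipartite, which leaves at most two choices.

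Since $\sum_{C\subseteq V}z^C=W$, the pairs using the step have total weight $\sum\mu(I)\mu(I')\le2\mu(U)W/Z$. Hence,
$$\mathrm{Var}_\mu[f]=\tfrac12\sum_{I,I'}\mu(I)\mu(I')\big(f(I)-f(I')\big)^2\le n(W/Z)\,\mathcal D(f).$$
Now, $\min\{Z,W/Z\}\le\sqrt W$. So the spectral gap $\gamma$ satisfies $1/\gamma\le2n\sqrt W/\lambda_{\min}$.

With probability at least $1-\varepsilon/2$, every vertex is updated by time $\lambda_{\min}^{-1}\log(2n/\varepsilon)$. Conditional on this, the state equals $I$ with probability at most $\prod_{u\in I}q_u\le Z\mu(I)$. After a further time $t$, the conditional law is within $\frac12\sqrt Ze^{-\gamma t}$ of $\mu$. Take $t=\gamma^{-1}(n+\log(1/\varepsilon))$, and use $\log(2n)\le n$. ∎

We now work in the setting of Theorems C.1 and C.2. Fix $\varepsilon\in(0,s-\nu)$, and set
$$J_\varepsilon:=\mathrm{kl}\big((\nu+\varepsilon)/p,s/p\big)\qquad\text{and}\qquad\rho:=e^{-\kappa KJ_\varepsilon}.$$
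Then $J_\varepsilon\to J$ as $\varepsilon\to0$. For $v\in V_s(G)$, we have $s-\nu\le\delta\le1$ and $\sigma\le2$. Also, $\mathrm{kl}(a,\theta)$ increases in $\theta\ge a$. So Theorem B and Lemmas 3.5 and 3.6 give
$$\mathbb P[Q_v\ge x]\le\tfrac2\varepsilon\big(1+\tfrac\varepsilon4\big)^{-x}+\min\big\{\rho,\ 4(1+\eta)^{-x}\big\}\quad\text{with}\quad\tfrac1\eta=O\big(n^2e^{pn/(2K-2)}\big),\tag{7}$$
uniformly in $G$ and $v\in V_s(G)$.

**Proof of Theorem C.1: Upper Bounds.** Comparing the sum with an integral,
$$\sum_{x\ge1}\min\big\{\rho,4(1+\eta)^{-x}\big\}\le\frac{\rho\log(4e/\rho)}{\log(1+\eta)}\le\exp\Big(\Big(\frac p{2c}-cJ_\varepsilon+o(1)\Big)\sqrt n\Big).\tag{8}$$
The first term in (7) has bounded sum. If $c<c_\star$, then letting $\varepsilon\to0$ gives the upper bound.

If $c>c_\star$, then choose $\varepsilon$ so that (8) tends to $0$. Theorem B, applied to an isolated vertex, bounds $\mathbb P[Q_v^\star\ge x]$ by the first term in (7). Use the total-variation bound for $x\le x_0$ and the tail bounds for $x>x_0$. This gives
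$$\big|\mathbb E[Q_v]-\mathbb E[Q_v^\star]\big|\le\frac{x_0}{(s-\nu)\sqrt K}+\frac4\varepsilon\sum_{x>x_0}\big(1+\tfrac\varepsilon4\big)^{-x}+o(1),$$
uniformly in $G$ and $v$. Let $n\to\infty$ and then $x_0\to\infty$, and recall (1). ∎

**Proof of Theorem C.2: Upper Bound.** Choose $\varepsilon$ with $cJ_\varepsilon>1$, so that $n\rho\to0$. Take $x=\lceil C\log n\rceil$ in (7), with $C$ large, and apply a union bound over the vertices. ∎

#### Lower bounds

We use a complete bipartite graph on $N$ vertices, with sides of sizes $m$ and $m'=N-m$. Let $v$ lie in the first side. Write $q=p/K$ and $z=q/(1-q)$. Throughout, we assume that
$$K\to\infty\qquad\text{and}\qquad\liminf\ell/K>0,\qquad\text{where}\qquad\ell:=pN/(2K).$$
In particular, $N=O(\ell^2)$, so fixed powers of $N$ and $K$ are $e^{o(\ell)}$.

Here, $Z=(1+z)^m+(1+z)^{m'}-1$. A given colour is available at $v$ with probability $\theta=(1+z)^m/Z$. Take the least $m$ for which $(1+z)^{m-m'}\ge s/(p-s)$. Then $|m-m'|=O(K)=o(N)$, and
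$$\theta\ge s/p,\qquad\theta\to s/p\qquad\text{and}\qquad Z=e^{(1+o(1))\ell}.$$
In particular, $v\in V_s(G)$.

An independent set lies within one side. Record its size $y$, with a minus sign if it lies in the second side. Under the single-colour chain, $y$ is a birth–death chain on $\{-m',\dots,m\}$, and the colour is available at $v$ exactly when $y\ge0$. Let $\bar\mu$ be the invariant law of this chain. Let $c_y$ be the conductance of the edge $\{y-1,y\}$, that is, the equilibrium flow across it in either direction. Then
$$c_0=qm'/Z\qquad\text{and}\qquad c_{-i}=c_0\beta_i\quad\text{for}\quad 0\le i<m',\qquad\text{where}\qquad\beta_i:=\binom{m'-1}{i}z^i.$$
Let $g_t(y)$ be the probability that the chain started from $y$ is non-negative at time $t$. Define the *flux*
$$\Phi_t(y):=c_y\big(g_t(y)-g_t(y-1)\big)\quad\text{for}\quad-m'<y\le m.$$

**Lemma 3.7 (Flux).** *For all $y$ and $t$,*
$$0\le\Phi_t(y)\le c_0,\qquad\int_0^\infty\Phi_u(y)\,du\le1\qquad\text{and}\qquad\sum_{y'<0}\bar\mu(y')g_t(y')\le c_0t.$$

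**Proof.** Set $\Phi_t(-m'):=0$ and $\Phi_t(m+1):=0$. The backward equation reads $\bar\mu(y)\partial_tg_t(y)=\Phi_t(y+1)-\Phi_t(y)$. Hence,
$$\partial_t\Phi_t(y)=\frac{c_y}{\bar\mu(y)}\big(\Phi_t(y+1)-\Phi_t(y)\big)+\frac{c_y}{\bar\mu(y-1)}\big(\Phi_t(y-1)-\Phi_t(y)\big).$$
This is the backward equation of a killed birth–death chain, with initial condition $c_0\mathbf 1\{y=0\}$. The first claim follows. The other two follow from
$$\int_0^t\Phi_u(y)\,du=\sum_{y'<y}\bar\mu(y')\big(g_t(y')-g_0(y')\big).\qquad∎$$

Theorem A bounds the probability of a shortage of colours from above, and we now need a matching lower bound. An update couples two colours only when it changes both. This matters for their choice of sides only when both are near the bottleneck at $\emptyset$, which Theorem A shows to be very rare.

**Lemma 3.8 (Slow, Nearly Independent Phases).**

*(i) Let $T:=Z/N^3=e^{(1+o(1))\ell}$. Then $g_t(y)\to0$, uniformly over $y<0$ and $t\le T$.*

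*(ii) Under $\pi$, the vector $(\mathbf 1\{k\text{ is available at }v\})_{k\le K}$ is within $e^{-(1-o(1))\ell}$ of $\mathrm{Bern}(\theta)^{\otimes K}$ in total variation.*

**Proof.** (i) Let $i_\star:=\lfloor(m'+1)q\rfloor\sim\ell$, which is a mode of $\mathrm{Bin}(m',q)$. Then $\bar\mu(-i_\star)\ge(1-\theta)/N$. By Lemma 3.7,
$$g_t(-i_\star)\le c_0T/\bar\mu(-i_\star)=O(1/N).$$
The sequence $\beta_i$ is non-decreasing for $i\le i_\star-1$, with $\beta_1\sim\ell$ and $\beta_2\sim\ell^2/2$. Since $0\le\Phi_t\le c_0$, every $y<0$ satisfies
$$g_t(y)\le g_t(-1)\le g_t(-i_\star)+\sum_{i=1}^{i_\star-1}\frac1{\beta_i}\le O(1/N)+\frac1{\beta_1}+\frac{i_\star}{\beta_2}=o(1).$$

(ii) Regard $g_t$ as a function on independent sets. Write $g_t^1:=g_t$ and $g_t^0:=1-g_t$. For $\alpha\in\{0,1\}^K$, let
$$F_t^\alpha:=\prod_kg_t^{\alpha_k}(I_k).$$
At $t=0$, $\pi(F_t^\alpha)$ is the probability of the availability pattern $\alpha$. As $t\to\infty$, it tends to the product probability. So it suffices to bound $\int_0^\infty\sum_\alpha|\partial_t\pi(F_t^\alpha)|\,dt$.

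Let $\mathcal L$ be the generator of $X$. Since $\pi(\mathcal LF_t^\alpha)=0$, we have $\partial_t\pi(F_t^\alpha)=-\pi((\mathcal L-\partial_t)F_t^\alpha)$. A jump of $X$ changes at most two colour classes. Expand the resulting change of $F_t^\alpha$ in the increments of its factors. By Lemma 3.1, the terms of $\mathcal LF_t^\alpha$ containing one increment sum to $\partial_tF_t^\alpha$.

The remaining terms contain two increments. They come from a vertex $u$ changing from a colour $k$ to an available colour $l\ne k$, which happens at rate $q$. Define
$$\begin{aligned}D_u^-(I)&:=\mathbf 1\{u\in I\}\,|g_t(I)-g_t(I\setminus u)|,\\D_u^+(I)&:=\mathbf 1\{u\notin I,\ I\cup u\text{ is independent}\}\,|g_t(I\cup u)-g_t(I)|.\end{aligned}$$
Summing over $\alpha$ turns each unchanged factor into $g_t^0+g_t^1=1$. Hence,
$$\sum_\alpha|\partial_t\pi(F_t^\alpha)|\le4q\sum_u\sum_{k\ne l}\mathbb E_\pi\big[D_u^-(I_k)D_u^+(I_l)\big].$$

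Let $j_t:=\sum_y\Phi_t(y)$. By reversibility of the single-colour chain,
$$j_t=(1-q)\sum_u\mu(D_u^-)=q\sum_u\mu(D_u^+).$$
So $\mu(D_u^\pm)\le j_t/q$. Apply Theorem A with $f_k=(D_u^-)^{1/\kappa}\le D_u^-$, with $f_l=(D_u^+)^{1/\kappa}\le D_u^+$, and with all other functions equal to $1$. This gives
$$\mathbb E_\pi\big[D_u^-(I_k)D_u^+(I_l)\big]\le(j_t/q)^{2\kappa}\le q^{-2}j_t^{2\kappa}.$$
By Lemma 3.7, $j_t\le Nc_0$ and $\int_0^\infty j_t\,dt\le N$. Once $\kappa\ge\frac12$, it follows that
$$\int_0^\infty\sum_\alpha|\partial_t\pi(F_t^\alpha)|\,dt\le4N^2K^2q^{-1}(Nc_0)^{2\kappa-1}.$$
The right-hand side is $e^{-(1-o(1))\ell}$, because $c_0=e^{-(1+o(1))\ell}$ and $\kappa\to1$. ∎

**Proposition 3.9 (Long Queues).** *If $\liminf\ell/K>J$, then*
$$\mathbb P\big[Q_v\ge e^{(1-o(1))\ell}\big]\ge e^{-(J+o(1))K}.$$

In particular, the exponent in the second term of the tail bound in Theorem B is asymptotically sharp as $K\to\infty$ and then $\varepsilon\to0$.

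**Proof.** Fix $\varepsilon\in(0,\nu/2)$ so small that $J':=\mathrm{kl}((\nu-2\varepsilon)/p,s/p)<\liminf\ell/K$. Start in equilibrium, and let $B:=\{b(X^0)\le\nu-2\varepsilon\}$. Recall that
$$\mathbb P[\mathrm{Bin}(K,\theta)=j]\ge(K+1)^{-1}e^{-K\,\mathrm{kl}(j/K,\theta)}.$$
So Lemma 3.8(ii) gives
$$\mathbb P[B]\ge e^{-(J'+o(1))K}-e^{-(1-o(1))\ell}=e^{-(J'+o(1))K}.$$

Condition on any value of $X^0$ for which $B$ holds. By Lemma 3.8(i), the conditional mean of $b(X^t)$ is at most $\nu-2\varepsilon+o(1)$, uniformly over $t\le T$. Since $\mathcal L\chi=b-\chi$,
$$\mathbb E\big[S[0,T]\bigm|X^0\big]=\mathbb E\Big[\int_0^T\chi(X^t)\,dt\Bigm|X^0\Big]\le\big(\nu-2\varepsilon+o(1)\big)T+1.$$
Let $Y:=(A[0,T]-S[0,T])_+$, so that $Q_v^T\ge Y$. For large $K$,
$$\mathbb E[Y\mid X^0]\ge\varepsilon T\qquad\text{and}\qquad\mathbb E[Y^2\mid X^0]\le\mathbb E\big[A[0,T]^2\big]\le2T^2.$$
The Paley–Zygmund inequality gives $\mathbb P[Y\ge\varepsilon T/2\mid X^0]\ge\varepsilon^2/8$. By stationarity,
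$$\mathbb P[Q_v\ge\varepsilon T/2]\ge\tfrac18\varepsilon^2\,\mathbb P[B].$$
Finally, let $\varepsilon\to0$ sufficiently slowly. ∎

**Proof of Theorem C.1: Lower Bound.** Take $N=n$. If $c<c_\star$, then $\ell/K\to p/(2c^2)>J$. By Proposition 3.9,
$$\mathbb E[Q_v]\ge e^{\ell-JK-o(\sqrt n)}=\exp\Big(\Big(\frac p{2c}-cJ-o(1)\Big)\sqrt n\Big).\qquad∎$$

**Proof of Theorem C.2: Lower Bound.** Choose $a'\in(a,1-cJ)$, and let $N:=\lfloor n^{a'}\rfloor$. Then $\ell=n^{a'-o(1)}$, so $\ell/K\to\infty$. Let $G$ consist of $\lfloor n/N\rfloor$ disjoint copies of the bipartite graph above, together with isolated vertices.

The copies are independent in equilibrium. By Proposition 3.9, each has a vertex in $V_s(G)$ whose queue is at least $e^{n^a}$ with probability at least $n^{-cJ-o(1)}$. Since $1-a'>cJ$, this happens in some copy with probability tending to $1$. ∎

## 4 Discussion: An Example and Open Questions

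Take $p=1$, $s=\frac12$ and $\nu=\frac14$. Then
$$J\approx0.131,\qquad1/J\approx7.64\qquad\text{and}\qquad c_\star\approx1.955.$$
Consider the vertices which are active at least half of the time. With $K\sim8\log n$, all their queues are $O(\log n)$ with high probability, on every graph. With $K\sim2\sqrt n$, all their mean queue lengths are at most $\frac32+o(1)$. With $K\sim1.9\sqrt n$, one of these means can exceed $e^{0.014\sqrt n}$.

These statements are asymptotic, and $\kappa$ approaches $1$ only logarithmically. For a given network, the explicit bounds of Theorem B and Lemmas 3.5 and 3.6 are the ones to use.

Our results concern equilibrium and take the service rates as given. They do not say that $s_v$ is large, and on some dense graphs $V_s(G)$ is empty. They also leave open the critical cases $c=c_\star$ and $c=1/J$.

When mixing is slow, the behaviour from a fixed starting state is a separate problem. On a complete bipartite graph, starting all colours on one side deprives the other side of most colours for a very long time, by Lemma 3.8(i). It would be interesting to know on which graphs the all-inactive start gives short queues long before equilibrium is reached.
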